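\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\te}{\widetilde{e}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\Ap}[1]{\textbf{Ap}$_{\mathrm{#1}}$}

\begin{document}

\title{Universality of Affine Combinations of Diffusion Strategies\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network can run two diffusion strategies side by side and let each agent learn an affine combination of them. Jin, Chen, Richard, Chen and Sayed showed that, under independence and small-variance approximations, the power-normalized combination is universal: its steady-state excess mean-square error (EMSE) does not exceed that of either component. This work derives their result by taking the expectation of one elementary inequality. The proof needs no stationary point, optimal coefficient, cross-EMSE or case distinction. The same calculation shows what happens without the small-variance approximation. Universality then holds exactly for decaying, nonsummable step-sizes, and up to an explicit term of the order of the step-size for constant ones. A two-agent example shows that such a term is unavoidable.
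\end{abstract}

\section{INTRODUCTION}

Diffusion strategies allow connected agents to learn from streaming data through exchanges with their neighbors~\cite{Sayed}. Which strategy works best depends on operating conditions that the agents seldom know. For stand-alone adaptive filters, a well-studied remedy is to run several filters and learn a convex~\cite{Arenas06} or affine~\cite{Bershad,Candido,Kozat} combination of their outputs. Jin \emph{et al.}~\cite{Jin} carried affine combinations over to networks. Their main theorem, Universality Analysis Result~1, states that the power-normalized combination of two strategies is at least as good as the better one at steady state.

The proof in \cite[Appendix~B]{Jin} first solves for the stationary mean of the combination coefficient. It then neglects the variance of the coefficient, evaluates the EMSE in terms of the cross-EMSE of the components, and examines three cases, in the manner of~\cite{Arenas06}. The cases can be avoided, because an optimal coefficient does at least as well as the values $0$ and $1$~\cite[Sec.~III]{Arenas16}, and the fixed point of the mean update is optimal; see~\cite{Candido} and, for a related structure, \cite[Prop.~2]{Chamon}. This is the shortest earlier route that we know. It still has to derive the stationarity equation, reduce the EMSE of the random coefficient to a quadratic function of its mean, and identify the stationary point with the minimizer of that function.

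We bypass all three steps by comparing the combination directly with a component, sample by sample. Whenever the combination has the larger squared error, the update moves the coefficient toward that component, by an amount that controls the difference. A coefficient that has settled therefore cannot be losing to either component. The device is borrowed from the analysis of online gradient descent~\cite{CLW,Zinkevich}, and is related to the error-energy bounds of~\cite{SayedRupp}. Its closest use for combinations that we know is~\cite{Donmez}, where a relative-entropy version bounds the cumulative loss of a sigmoid-parametrized convex combination on bounded signals. That adapting the coefficient adds gradient noise is also well known~\cite{Arenas16}.

This work makes the following contributions:
\begin{itemize}
\item We prove the theorem of \cite{Jin}, under the hypotheses used there, from $a^2-b^2\le 2a(a-b)$. The whole proof is Appendix~A, and it relies on no earlier result about adaptive filters.
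\item As a complement, which that proof does not need, we remove the small-variance approximation and show by an example that the conclusion must then be modified for constant step-sizes.
\end{itemize}

\noindent\textbf{Notation.} Column vectors are set in boldface, and $(\cdot)^\top$ is transposition. We write $\E\{\cdot\}$ and $\Var\{\cdot\}$ for mean and variance. The indices $k$, $n$ and $i$ refer to agents, time instants and component strategies, respectively. The neighborhood $\mathcal N_k$ of agent $k$ contains $k$.

\section{NETWORK MODEL AND DIFFUSION LMS}

\subsection{Network Model}
At each time $n\ge0$, each of $N$ agents observes a regressor $\bx_{k,n}\in\mathbb R^L$ and a response
\begin{equation}\label{eq:model}
d_{k,n}=\bx_{k,n}^\top\bw_k^\star+z_{k,n},
\end{equation}
where the unknown vectors $\bw_k^\star$ may differ among agents. The noise satisfies the usual assumption.

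\textbf{A1}: The samples $z_{k,n}$ are i.i.d.\ over $n$, with mean zero and variance $\sigma_{z,k}^2$. Each is independent of the regressors and of all other noise samples.

\subsection{Diffusion LMS Algorithm}
A typical strategy is adapt-then-combine diffusion LMS~\cite{Sayed}:
\begin{equation}\label{eq:atc}
\bpsi_{k,n+1}=\bw_{k,n}+\mu_k\bx_{k,n}\bigl(d_{k,n}-\bx_{k,n}^\top\bw_{k,n}\bigr),\qquad
\bw_{k,n+1}=\sum_{\ell\in\mathcal N_k}a_{\ell k}\bpsi_{\ell,n+1},
\end{equation}
with $\mu_k>0$, $a_{\ell k}\ge0$ and $\sum_\ell a_{\ell k}=1$. This particular form is used only in Section~\ref{sec:example}. Elsewhere, a strategy is any rule that computes its time-$n$ estimates from the data observed before time $n$. All the diffusion strategies of \cite{Jin} are of this kind.

\section{GENERAL COMBINATION FRAMEWORK}

\subsection{Combination framework}
Let two strategies ${\rm S}^{(1)}$ and ${\rm S}^{(2)}$ produce the estimates $\bw_{k,n}^{(i)}$. Their a priori errors and output errors are
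\begin{equation}
\te_{k,n}^{(i)}\triangleq\bx_{k,n}^\top\bigl(\bw_k^\star-\bw_{k,n}^{(i)}\bigr),\qquad
e_{k,n}^{(i)}\triangleq\te_{k,n}^{(i)}+z_{k,n}.
\end{equation}
Agent $k$ forms the estimate $\gamma_{k,n}\bw_{k,n}^{(1)}+(1-\gamma_{k,n})\bw_{k,n}^{(2)}$ with $\gamma_{k,n}\in\mathbb R$, whose errors are
\begin{equation}
\te_{k,n}=\gamma_{k,n}\te_{k,n}^{(1)}+(1-\gamma_{k,n})\te_{k,n}^{(2)},\qquad
e_{k,n}=\te_{k,n}+z_{k,n}.
\end{equation}
The coefficient values $\theta_1\triangleq1$ and $\theta_2\triangleq0$ reproduce ${\rm S}^{(1)}$ and ${\rm S}^{(2)}$. Hence
\begin{equation}\label{eq:diff}
e_{k,n}-e_{k,n}^{(i)}=(\theta_i-\gamma_{k,n})\,u_{k,n},\qquad\text{where}\quad
u_{k,n}\triangleq\te_{k,n}^{(2)}-\te_{k,n}^{(1)}=\bx_{k,n}^\top\bigl(\bw_{k,n}^{(1)}-\bw_{k,n}^{(2)}\bigr).
\end{equation}

\subsection{Affine power-normalized scheme}
Given a step-size $\nu_k>0$ and constants $\varepsilon>0$ and $0<\eta<1$, the scheme studied in \cite{Jin} is
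\begin{align}
\gamma_{k,n+1}&=\gamma_{k,n}+s_{k,n}\,e_{k,n}\,u_{k,n},\qquad s_{k,n}\triangleq\frac{\nu_k}{\varepsilon+p_{k,n}},\label{eq:update}\\
p_{k,n}&=\eta\,p_{k,n-1}+(1-\eta)\,u_{k,n}^2.\label{eq:power}
\end{align}
The initial values $\gamma_{k,0}\in\mathbb R$ and $p_{k,-1}\ge0$ are arbitrary.

\section{THEORETICAL ANALYSIS OF POWER-NORMALIZED SCHEME}

\subsection{Universality at steady state}
Performance is measured by the EMSEs
\begin{equation}
J_{\ex,k,n}\triangleq\E\{\te_{k,n}^{\,2}\},\qquad
J_{\ex,k,n}^{(i)}\triangleq\E\{(\te_{k,n}^{(i)})^2\},
\end{equation}
and by their sums over $k$, denoted by $J_{\ex,\net,n}$ and $J_{\ex,\net,n}^{(i)}$. The scheme is \emph{stable} if it has a steady state, that is, if these EMSEs and the first two moments of each $\gamma_{k,n}$ are finite and tend to finite limits. Limits carry the index $\infty$.

The proof in \cite{Jin} rests on three approximations, which we take as hypotheses.

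\Ap{1}: For all large $n$, $\gamma_{k,n}$ is independent of $(\te_{k,n}^{(1)},\te_{k,n}^{(2)},p_{k,n})$.

\Ap{2}: For all large $n$, $p_{k,n}$ is independent of $(\te_{k,n}^{(1)},\te_{k,n}^{(2)})$.

\Ap{v}: The steady-state variance of the coefficient is neglected, that is, $\Var\{\gamma_{k,n}\}\to0$.

The first two appear in the statement of the theorem in \cite{Jin}. The third is introduced in \cite[Appendix~B]{Jin}, just after the stationary mean is computed, in the form $\E\{\gamma_{k,\infty}^2\}\approx(\E\{\gamma_{k,\infty}\})^2$. We list it explicitly because the statement is false without it; see Section~\ref{sec:example}.

\medskip
\noindent\textbf{Universality Analysis Result 1} (Jin \emph{et al.}~\cite{Jin})\textbf{:} Let the data follow \eqref{eq:model}, and suppose \textbf{A1}, \Ap{1}, \Ap{2} and \Ap{v}. For all initial conditions and all step-sizes for which \eqref{eq:update} is stable,
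\begin{equation}\label{eq:main}
J_{\ex,\net,\infty}\le\min\bigl\{J_{\ex,\net,\infty}^{(1)},\,J_{\ex,\net,\infty}^{(2)}\bigr\},
\end{equation}
and the same inequality holds at each agent separately.

\emph{Proof:} See Appendix A.\hfill$\blacksquare$

\medskip
\noindent\textbf{Remark 1.} The proof uses \Ap{1} and \Ap{2} only to take $s_{k,n}$ out of one expectation. It never uses the independence of $\gamma_{k,n}$ from the errors, and it would be enough for the covariance of $s_{k,n}$ and $e_{k,n}^2-(e_{k,n}^{(i)})^2$ to tend to zero. It also covers the case $\E\{u_{k,n}^2\}\to0$, where the formula for the stationary mean in \cite{Jin} reads $0/0$.

\subsection{Universality without the small-variance approximation}
With a constant step-size, \Ap{v} is an idealization. The noise keeps the coefficient fluctuating, since \textbf{A1} and \eqref{eq:update} give $\Var\{\gamma_{k,n+1}\}\ge\sigma_{z,k}^2\E\{s_{k,n}^2u_{k,n}^2\}$. It is therefore important to know the cost of a variance that is small but not zero. Keeping the square that Appendix~A discards gives this cost exactly.

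\medskip
\noindent\textbf{Universality Analysis Result 2:} Suppose the hypotheses of Result~1, except \Ap{v}. For each $k$ and $i$, as $n\to\infty$,
\begin{equation}\label{eq:exact}
J_{\ex,k,n}=J_{\ex,k,n}^{(i)}-\E\{u_{k,n}^2\}\bigl(\E\{\gamma_{k,n}\}-\theta_i\bigr)^2+\E\{u_{k,n}^2\}\Var\{\gamma_{k,n}\}+o(1).
\end{equation}

\emph{Proof:} See Appendix B.\hfill$\blacksquare$

\medskip
The variance term in \eqref{eq:exact} is the one dropped in \cite{Jin}. The subtracted term accounts for the strict improvement over both components observed there. The loss can also be bounded in terms of the step-size. Here we allow decaying step-sizes as well, since \cite{Jin} invokes them to motivate \Ap{1}.

\medskip
\noindent\textbf{Universality Analysis Result 3:} Suppose the hypotheses of Result~1, except \Ap{v}.
\begin{itemize}
\item[(a)] If $\nu_k<1-\eta$, then for $i=1,2$,
\begin{equation}\label{eq:bound}
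J_{\ex,k,\infty}\le J_{\ex,k,\infty}^{(i)}+\frac{\nu_k}{1-\eta-\nu_k}\bigl(J_{\ex,k,\infty}^{(i)}+\sigma_{z,k}^2\bigr).
\end{equation}
\item[(b)] If each $\nu_k$ is replaced by deterministic step-sizes $\nu_{k,n}>0$ with $\nu_{k,n}\to0$ and $\sum_n\nu_{k,n}=\infty$, then the conclusion of Result~1 holds unchanged.
\end{itemize}

\emph{Proof:} See Appendix C.\hfill$\blacksquare$

\section{AN EXACTLY SOLVABLE NETWORK}\label{sec:example}

This section shows that \Ap{v} cannot be deleted from Result~1. Take two connected agents with $L=1$ and $w_1^\star=w_2^\star=0$. Let $z_{1,n}=0$, and let all the variables $x_{1,n}$, $x_{2,n}$, $z_{2,n}$ be independent and uniform on $\{-1,1\}$. Both components are of the form \eqref{eq:atc} with $\mu_k=1$, so that $\psi_{k,n+1}=x_{k,n}z_{k,n}$. In ${\rm S}^{(1)}$ both agents adopt the estimate of agent~1 ($a_{11}=a_{12}=1$). In ${\rm S}^{(2)}$ each keeps its own ($a_{11}=a_{22}=1$). Set $w_{2,0}^{(2)}=p_{2,-1}=1$, set all other initial values to zero, and choose any $\eta$, $\varepsilon$ and $\nu_1=\nu_2=\nu\in(0,1)$.

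All errors at agent~1 vanish, and $\gamma_{1,n}$ and $p_{1,n}$ are constant. At agent~2 we have $\te_{2,n}^{(1)}=0$ and $\te_{2,n}^{(2)}=u_{2,n}=-x_{2,n}w_{2,n}^{(2)}$. Since $|w_{2,n}^{(2)}|=1$, the variable $u_{2,n}$ is a uniform sign independent of the past, and $p_{2,n}=1$. Thus \textbf{A1}, \Ap{1} and \Ap{2} hold exactly. With $s=\nu/(1+\varepsilon)$ and $\delta_n=1-\gamma_{2,n}$, update \eqref{eq:update} becomes
\begin{equation}
\delta_{n+1}=(1-s)\,\delta_n-s\,u_{2,n}z_{2,n}.
\end{equation}
Hence $\E\{\delta_n\}\to0$ and $\E\{\delta_{n+1}^2\}=(1-s)^2\E\{\delta_n^2\}+s^2$. Because $\te_{2,n}=\delta_nu_{2,n}$, the scheme is stable and
\begin{equation}
J_{\ex,\net,\infty}=\frac{s}{2-s}>0=J_{\ex,\net,\infty}^{(1)}.
\end{equation}
So \eqref{eq:main} fails for arbitrarily small constant step-sizes, and the last term of \eqref{eq:bound} has the right order in $\nu_k$.

\section{CONCLUSION AND PERSPECTIVES}

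Universality of the power-normalized scheme can be read off its update equation, without finding where the coefficient converges. The same calculation measures the effect of the small-variance approximation and makes it unnecessary for decaying step-sizes. As in the original theorem, stability is a hypothesis here, and the stability, transient and sign-regressor analyses of \cite{Jin} were not revisited. A natural next step is to bound the covariance in Remark~1 for concrete data models, which would dispense with the independence approximations too.

\section*{Appendix A\\Proof of Universality Analysis Result 1}

Fix $k$ and $i$, and omit the index $k$. The inequality $a^2-b^2\le2a(a-b)$, followed by \eqref{eq:diff} and \eqref{eq:update}, gives
\begin{equation}\label{eq:key}
s_n\bigl[e_n^2-(e_n^{(i)})^2\bigr]\le2s_ne_n(\theta_i-\gamma_n)u_n=2(\theta_i-\gamma_n)(\gamma_{n+1}-\gamma_n).
\end{equation}
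By \textbf{A1}, \Ap{1} and \Ap{2}, the factor $s_n$ is independent of $(e_n,e_n^{(i)})$ for large $n$. The noise adds the same amount $\sigma_z^2$ to both mean-square errors. Taking expectations therefore yields
\begin{equation}\label{eq:keymean}
\E\{s_n\}\bigl(J_{\ex,n}-J_{\ex,n}^{(i)}\bigr)\le2\,\E\bigl\{(\theta_i-\gamma_n)(\gamma_{n+1}-\gamma_n)\bigr\}.
\end{equation}
By stability and \Ap{v}, $\gamma_n$ converges in mean square, so the right-hand side tends to zero by the Cauchy--Schwarz inequality.

On the left, $\E\{s_n\}$ stays away from zero. Indeed, $\E\{u_n^2\}\le2J_{\ex,n}^{(1)}+2J_{\ex,n}^{(2)}$ is bounded, so its running average $\E\{p_n\}$ is at most some $P<\infty$, and Jensen's inequality gives
\begin{equation}\label{eq:gain}
\E\{s_n\}\ge\frac{\nu}{\varepsilon+P}.
\end{equation}
Letting $n\to\infty$ in \eqref{eq:keymean} shows that $J_{\ex,\infty}\le J_{\ex,\infty}^{(i)}$. Summing over the agents, for $i=1$ and for $i=2$, proves \eqref{eq:main}.

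\section*{Appendix B\\Proof of Universality Analysis Result 2}

Omit $k$ again, and put $m_n=\E\{\gamma_n\}$, $V_n=\Var\{\gamma_n\}$ and $D_n=\E\{u_n^2\}$. For large $n$, the variables $\gamma_n$, $s_n$ and the pair $(e_n^{(2)},u_n)$ are mutually independent. Since $\gamma_{n+1}-\gamma_n=s_n(e_n^{(2)}-\gamma_nu_n)u_n$, we have $\E\{(m_n-\gamma_n)(\gamma_{n+1}-\gamma_n)\}=\E\{s_n\}D_nV_n$. The right-hand side of \eqref{eq:key} thus has mean
\[
2(\theta_i-m_n)(m_{n+1}-m_n)+2\,\E\{s_n\}D_nV_n.
\]
It exceeds the left-hand side by exactly $s_n(\theta_i-\gamma_n)^2u_n^2$, whose mean is $\E\{s_n\}D_n[V_n+(m_n-\theta_i)^2]$. Subtracting,
\[
J_{\ex,n}-J_{\ex,n}^{(i)}=D_n\bigl[V_n-(m_n-\theta_i)^2\bigr]+\frac{2(\theta_i-m_n)(m_{n+1}-m_n)}{\E\{s_n\}}.
\]
The last term tends to zero by the convergence of $m_n$ and by \eqref{eq:gain}, which was obtained without \Ap{v}.

\section*{Appendix C\\Proof of Universality Analysis Result 3}

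Omit $k$, let $\nu_n$ be the step-size at time $n$ in either case, and put $\kappa_n=\nu_n/(1-\eta)$. Relations \eqref{eq:keymean} and \eqref{eq:gain} were obtained without \Ap{v}, and they hold with $\nu_n$ in place of $\nu$. By \eqref{eq:power}, $p_n\ge(1-\eta)u_n^2$, so $(\gamma_{n+1}-\gamma_n)^2=s_n^2u_n^2e_n^2\le\kappa_ns_ne_n^2$. Consequently,
\begin{align*}
2(\theta_i-\gamma_n)(\gamma_{n+1}-\gamma_n)&=(\gamma_n-\theta_i)^2-(\gamma_{n+1}-\theta_i)^2+(\gamma_{n+1}-\gamma_n)^2\\
&\le(\gamma_n-\theta_i)^2-(\gamma_{n+1}-\theta_i)^2+\kappa_ns_ne_n^2.
\end{align*}
Inserting this in \eqref{eq:keymean} gives, for large $n$,
\[
\E\{s_n\}\Bigl[J_{\ex,n}-J_{\ex,n}^{(i)}-\kappa_n\bigl(J_{\ex,n}+\sigma_z^2\bigr)\Bigr]\le\E\{(\gamma_n-\theta_i)^2\}-\E\{(\gamma_{n+1}-\theta_i)^2\}.
\]
The right-hand side telescopes, so its partial sums are bounded above. On the left, the bracket converges, and $\sum_n\E\{s_n\}=\infty$ by \eqref{eq:gain}. The limit of the bracket therefore cannot be positive:
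\[
J_{\ex,\infty}\le J_{\ex,\infty}^{(i)}+\kappa_\infty\bigl(J_{\ex,\infty}+\sigma_z^2\bigr).
\]
In case (a), $\kappa_\infty=\nu/(1-\eta)<1$, and rearranging gives \eqref{eq:bound}. In case (b), $\kappa_\infty=0$, and summing over the agents gives \eqref{eq:main}.

\end{document}
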